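\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algorithmic}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{\LARGE\bf Sample-Optimal Distributed Zeroth-Order Optimization\\
at Single-Pass Query and Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many samples a network needs to find a stationary point
of a nonconvex stochastic objective from function values. With $n$ agents,
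dimension $p$, and $T$ samples per agent, the ZOOM-PB method of Zhang, Liu,
Zhang, and Xie guarantees a squared gradient norm of order $\sqrt{p/(nT)}$.
Variance reduction improves the dependence on $T$ to $T^{-2/3}$. We propose
ZO-Chain, which keeps its samples and evaluates them again. Under the
regularity assumptions of ZOOM-PB, it attains $\tO(p/(nT))$ on every connected
graph, and no method can do better by more than logarithmic factors. Sample
gradients may be unbounded, and no Polyak--{\L}ojasiewicz condition is used.
The saving costs nothing in the other two resources: up to logarithms,
ZO-Chain uses as few function values and communication rounds as single-pass
variance reduction. When the total noise variance is bounded independently of
$p$, another tuning reaches gradient norm $\eps$ from
$\tO(n+p^{1/3}\eps^{-2})$ samples.
\end{abstract}

\section{Introduction}

Consider $n$ agents that jointly solve
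\begin{equation}\label{eq:prob}
 \min_{x\in\RR^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad
 f_i(x)=\EE_{\xi_i}[F_i(x,\xi_i)],
\end{equation}
where agent $i$ can draw samples $\xi_i$ and evaluate $F_i(\cdot,\xi_i)$, but
has no gradients. A zeroth-order (ZO) method for~\eqref{eq:prob} spends three
resources: samples, function values, and communication rounds. When a sample
is a data point or a recorded disturbance scenario, obtaining a new one can be
much harder than evaluating an old one again.

Zhang, Liu, Zhang, and Xie~\cite{zoompb} analyze ZOOM-PB, which passes
coordinate differences through a nonlinear gain and discards each sample after
one round. For smooth sample functions with bounded coordinate variance, their
main theorem bounds the mean squared gradient norm by $\OO(\sqrt{p/(nT)})$
once $T\gtrsim n^3/p$. They obtain the faster order $p/(nT)$, for the objective
gap, under a Polyak--{\L}ojasiewicz (PL) condition. We show that, as a function
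of the number of samples, $p/(nT)$ is the optimal stationarity order without
that condition.

The obstacle to reusing samples is that the iterates depend on them, so sample
averages at the iterates are biased. We correct the bias by placing a nonlinear
gain on the \emph{weights} of the samples. A stored sample carries a real score
$t$ and receives weight $1+\psi(t)$, where
\begin{equation}\label{eq:gain}
 \psi(t)=\max\{-1,\min\{t,1\}\}.
\end{equation}
The scores are adjusted until several independent pools of samples agree.

There are three contributions. The first is the sample-optimal rate
$\tO(p/(nT))$, under a second-moment condition only. The second is that this
rate is reached at the query and communication cost of single-pass variance
reduction (Table~\ref{tab:position}). The third is the tool behind both: a
mechanism for adaptively chosen averages whose leading error term depends on
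their second moment and not on their range. The price, compared with ZOOM-PB,
is that agents must store samples and aggregate over a spanning tree.

\begin{proposition}\label{prop:gain}
Let $\Psi(t)=\psi(t)+\frac12\psi(t)^2+2(t-1)_+$. Then $\Psi(0)=0$, and
$\Psi'=1+\psi$ is $1$-Lipschitz with values in $[0,2]$. Moreover,
$t\le\psi(t)+(t-1)_+$, and every $g\in[-1,1]$ satisfies
$e^{-g/2-g^2/4}\le1-g/2$.
\end{proposition}
\begin{proof}
Check the first claims separately on $t<-1$, $|t|\le1$, and $t>1$. The last is
the inequality $\ln(1-y)\ge-y-y^2$ for $y\le1/2$.
\end{proof}

\begin{table*}[t]
\caption{Network-wide cost of $\EE\norm{\nabla f}^2\le\eps^2$ under the
assumptions of~\cite{zoompb}, with logarithms and fixed problem constants
omitted. $D$ is the graph diameter.}
\label{tab:position}
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Keeps samples & Samples & Function values & Rounds\\
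\midrule
ZOOM-PB~\cite{zoompb} (spectral gap bounded below) & no & $p\eps^{-4}$ &
 $p^2\eps^{-4}$ & $p\eps^{-4}/n$, if this exceeds $n^3/p$\\
Coordinate SPIDER~\cite{fang,ji}, run on a tree & no &
 $p\eps^{-2}+p^{1/2}\eps^{-3}$ & $p^2\eps^{-2}+p^{3/2}\eps^{-3}$ & $D\eps^{-2}$\\
Uniform estimation over a net & yes & $p^2\eps^{-2}$ & -- & --\\
ZO-Chain (Theorem~\ref{thm:main}, $\lambda=p$) & yes & $n+p\eps^{-2}$ &
 $p^2\eps^{-2}+p^{3/2}\eps^{-3}$ & $D\eps^{-2}$\\
Lower bound (Proposition~\ref{prop:lower}) & allowed & $p\eps^{-2}$ & -- & --\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Relation to Existing Distributed ZO Methods}

The order $\sqrt{p/(nT)}$ also appears in~\cite{yi,wang}. DZOVR~\cite{chen}
attains $(p/(nT))^{2/3}$ by momentum variance reduction. These three results
treat the total noise variance as a constant, whereas in~\cite{zoompb} it is of
order $p$. In the latter scaling, the best single-pass sample bound we know
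comes from SPIDER with coordinate differences~\cite{fang,ji}. It corresponds to
the rate $p^{1/3}(nT)^{-2/3}+p/(nT)$, whose first term dominates when $nT>p^2$.
ZO-Chain removes that term. The $\eps^{-3}$ lower bound of~\cite{arjevani}
counts oracle calls in high dimension and is not contradicted. The distinction
between oracle and sample complexity was drawn for convex problems
in~\cite{foster}.

The classical justification for reuse is uniform convergence of
gradients~\cite{mei}. Coordinate variances do not prevent the noise from
concentrating in one direction, so this route loses a factor $p$ here;
Section~\ref{sec:bumps} gives an example.

Our tools come from adaptive data analysis, which Livni~\cite{livni} connected
to gradient descent. Description-length bounds and checking one sample set
against another are due to Dwork et al.~\cite{dwork}. The passage from
differential privacy to generalization is from~\cite{dwork,bassily},
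variance-dependent guarantees are from~\cite{fs}, and mistake-driven
reweighting is from~\cite{hr}. The closest result is that of Gribelyuk et
al.~\cite{gribelyuk}. By combining privacy with reweighting, they answer $K$
adaptive $[0,1]$-valued queries to accuracy $\alpha$ from
$\tO(\alpha^{-2}+\sqrt K/\alpha)$ samples. We use the same combination, and
claim nothing new for queries whose variance is comparable to their squared
range. That case does not cover~\eqref{eq:prob}: a gradient with second moment
$\sigma^2$ must be truncated at $\sigma^2/\eps$ to keep the bias below $\eps$,
and a range-based bound then costs $\sigma^4\eps^{-4}$ samples.
Lemma~\ref{lem:chain} supplies the second-moment form, with a self-contained
proof.

We also borrow dyadic gradient differences from tree-based
SPIDER~\cite{arora}, the reduction of vector means to scalar means through
Kashin's representation from~\cite{fgv}, and the median of means
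from~\cite{ny}.

\section{Problem Setup and Algorithm}

In one round, each agent may send one vector in $\RR^p$ to each neighbor. All
samples are independent. The constants below are known to the agents.

\begin{assumption}\label{ass:graph}
The graph is undirected and connected, with diameter at most $D$, where
$D\ge1$. The agents share a point $x_0$ with $f(x_0)-f^*\le\Delta$, where
$f^*=\inf f$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Almost every $F_i(\cdot,\xi_i)$ has an $L$-Lipschitz gradient, and
$\EE[\nabla F_i(x,\xi_i)]=\nabla f_i(x)$.
\end{assumption}

\begin{assumption}\label{ass:moment}
For some $\sigma^2\ge2L\Delta$ and all $x$ in
$\mathcal X=\{x:f(x)\le f(x_0)\}$,
\[
 \frac1n\sum_i\EE\norm{\nabla F_i(x,\xi_i)}^2\le\sigma^2 .
\]
\end{assumption}

In~\cite{zoompb}, each coordinate of $\nabla F_i$ has variance at most
$\zeta^2$, and $\norm{\nabla f_i-\nabla f}\le\varsigma$ everywhere. Since
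$\norm{\nabla f}^2\le2L\Delta$ on $\mathcal X$, those conditions imply
Assumption~\ref{ass:moment} with
\begin{equation}\label{eq:sigma}
 \sigma^2=p\zeta^2+\varsigma^2+2L\Delta .
\end{equation}

\begin{remark}
ZOOM-PB evaluates one sample at order $p$ points within a round. We need one
further capability: an agent may keep a sample and evaluate
$F_i(\cdot,\xi_i)$ again in a later round.
\end{remark}

Write $z=(i,\xi_i)$ with $i$ uniform on $\{1,\dots,n\}$. Let $P$ be the law of
$z$, and put $F(x,z)=F_i(x,\xi_i)$. We write $Pq$ for the mean of a function
$q(z)$. A \emph{pool} of size $N$ consists of $N$ independent draws from $P$.
The indices $i$ are generated from a shared seed, and each sample is drawn and
kept by the agent it names. A pool average is therefore a sum of local terms,
which a breadth-first spanning tree delivers to its root. The root makes all
decisions and broadcasts them.

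Algorithm~\ref{alg:chain} estimates $Pq$ for up to $K$ scalar queries $q$ with
values in $[-B,B]$. It has a resolution $\omega>0$ and a logarithmic parameter
$\Lambda$. Let $J\ge2$ be the least integer with $2^{J-1}\ge K$, and let $\hP_j$
denote the average over pool $j$. The score $u_j$ is a function of $z$, but an
agent only needs its values on the samples it holds.

\begin{algorithm}[t]
\caption{Chain$(K,N,B,\omega)$}
\label{alg:chain}
\begin{algorithmic}[1]
\STATE Draw $J$ pools of size $N$. Set $u_1=\dots=u_J=0$, $W=0$,
 $\alpha=1/(N\omega)$, and $\theta=32\Lambda\omega$.
\STATE On receiving a query $q$, repeat the following \emph{step}.
\STATE For each $j$, form $y_j=\hP_j[(1+\psi(u_j))q]$ and the \emph{reading}
 $\tilde y_j=y_j+{}$fresh $\mathcal N(0,\omega^2)$ noise.
\IF{$|\tilde y_j-\tilde y_{j+1}|\le\theta$ for all $j<J$}
\STATE Answer with the point of $\omega\mathbb Z\cap[-B,B]$ nearest to
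 $\tilde y_1$, and wait for the next query.
\ELSE
\STATE Take the least violating $j$ and
 $s=\operatorname{sgn}(\tilde y_j-\tilde y_{j+1})$. Make a
 \emph{transfer at $j$}:
 \[
 u_j\gets u_j-2\alpha sq,\qquad u_{j+1}\gets u_{j+1}+\alpha sq .
 \]
\STATE Set $W\gets W+2^j$. If $W\ge2^{J-1}$, \emph{abort}.
\ENDIF
\end{algorithmic}
\end{algorithm}

Fix a target $0<\eps\le\sqrt{2L\Delta}$ and a tuning parameter
$\lambda\in[1,p]$. Put
\[
 \mu=\eps/4,\qquad \varrho=\max\{1,p/\lambda^2\},
\]
and let $M=2^H$ be the least power of two with $M\ge2L\Delta/\mu^2$. Let
$\Lambda=\lceil C_0\ln(2np\sigma/\eps)\rceil$ for a sufficiently large absolute
constant $C_0$. The notation $\tO$ hides powers of $\Lambda$. With
$\delta=\mu/(L\sqrt p)$, we use the one-sided coordinate estimator
\begin{equation}\label{eq:est}
 g(x,z)=\sum_{\ell=1}^p\frac{F(x+\delta e_\ell,z)-F(x,z)}{\delta}\,e_\ell .
\end{equation}
By Assumption~\ref{ass:smooth},
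\begin{equation}\label{eq:bias}
 \norm{g(x,z)-\nabla F(x,z)}\le\mu/2 .
\end{equation}

We use Kashin's representation~\cite{lv} in the following form. There is an
absolute constant $C_1\ge1$ such that, for every $p$, some
$U\in\RR^{p\times2p}$ with $UU^\top=I_p$ allows every $w\in\RR^p$ to be written
as
\begin{equation}\label{eq:kashin}
 w=Ua(w),\qquad \norm{a(w)}_\infty\le C_1\norm w/\sqrt p .
\end{equation}
Choosing the admissible $a(w)$ of least Euclidean norm makes the map
measurable. Set
\[
 \Gamma=10^4C_1^2\Lambda^6,\qquad \omega=\frac{\mu}{100\Lambda^3\sqrt p}.
\]

For a vector function $\phi$, let $\operatorname{Med}(\phi,m)$ be the
coordinatewise median of its averages over $8\Lambda$ new pools of size
$\lceil\Gamma m\rceil$. For each level $h=0,\dots,H-1$, define
\[
 r_h=2^{h+1},\quad M_h=M/r_h,\quad m_h=\min\{r_h^2,\,9\sigma^2/\mu^2\}.
\]
Level $h$ receives at most $M_h$ vector queries $\phi$ and estimates $P\phi$ in
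one of two ways.

\emph{Direct level} ($m_h\le\lambda r_h$). Return
$\operatorname{Med}(\phi,m_h)$.

\emph{Chain level} ($m_h>\lambda r_h$). Split the queries into consecutive
blocks of length
\[
 \kappa_h=\min\Bigl\{M_h,\Bigl\lceil\frac{\varrho m_h}{\lambda r_h}\Bigr\rceil\Bigr\}.
\]
Give each block $\Lambda$ independent copies of Algorithm~\ref{alg:chain}, with
\begin{equation}\label{eq:chainpar}
 K=2p\kappa_h,\quad N=\lceil\Gamma\varrho m_h\rceil,\quad
 B=\frac{C_1r_h\mu}{\sqrt p}.
\end{equation}
Submit the $2p$ coordinates of $a(\phi(\cdot))$ one at a time, and return $U$
times the vector of answers. When a copy aborts, the next copy takes over,
starting with the pending query.

\begin{algorithm}[t]
\caption{ZO-Chain}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $v_0=\operatorname{Med}(\phi_0,9\sigma^2/\mu^2)$, where
 $\phi_0=g(x_0,\cdot)$.
\FOR{$k=0,\dots,M-1$}
\IF{$k\ge1$}
\STATE Let $2^h$ be the largest power of two dividing $k$.
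\STATE Set $\phi_k=g(x_k,\cdot)-g(x_{k-2^h},\cdot)$.
\STATE Set $v_k=v_{k-2^h}+{}$(level-$h$ estimate of $P\phi_k$).
\ENDIF
\STATE If $\norm{v_k}\le2\mu$, output $\hat x=x_k$ and stop.
\STATE $x_{k+1}=x_k-(\mu/L)\,v_k/\norm{v_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the complete method. The total number $S$ of
samples in all pools it might open is fixed in advance, and we set
$T=\lceil2S/n\rceil+\Lambda$. The method outputs $x_0$ in three exceptional
cases: the seed assigns more than $T$ samples to one agent, all copies of some
block abort, or the loop ends without stopping. All agents hold the same
iterates, so there is no consensus error.

\section{Convergence Results}

An \emph{analyst} is a rule that selects the next query, or stops, as a
measurable function of the answers received so far. The rule may depend on $P$.

\begin{lemma}\label{lem:chain}
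Suppose that
\begin{equation}\label{eq:cond}
 \Lambda\ge2\ln(32KN),\qquad 512\Lambda KB^2\le N^2\omega^2 .
\end{equation}
Let an analyst submit at most $K$ queries to Algorithm~\ref{alg:chain}, each
satisfying $|q|\le B$ and $Pq^2\le N\omega^2$. Then the chain uses
$J\le\Lambda$ pools and at most $4K$ steps, and:
\begin{enumerate}
\item[(a)] with probability at least $1-e^{-\Lambda/2}$, every answer it gives
 is within $32\Lambda^2\omega$ of $Pq$;
\item[(b)] it aborts with probability at most $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar W=2^J$, so that $2K\le\bar W\le4K$ and $J\le\Lambda$. The abort rule
keeps $W<\bar W$. Each transfer adds at least $2$ to $W$, so there are at most
$4K$ steps. By~\eqref{eq:cond}, $\alpha B\le1$ and $\Lambda>6$. From now on,
$u_j$ and $W$ denote final values.

We need two estimates. First, let $G(z)\in[0,\bar G]$ be a function determined
by the readings, with $\bar G$ deterministic. Appendix~A shows that
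\begin{subequations}\label{eq:stab}
\begin{align}
 \EE[\hP_jG]&\le2\EE[PG]+e^{-\Lambda}\bar G,\label{eq:stab1}\\
 \EE[PG]&\le2\EE[\hP_jG]+e^{-\Lambda}\bar G.\label{eq:stab2}
\end{align}
\end{subequations}
Second, let $d_j$ count the transfers that change $u_j$, and put
$g_j=\psi(u_j)$. Let $c_1=\Lambda(d_1+K)$ and $c_j=\Lambda d_j$ for $j\ge2$.
Appendix~B shows that
\begin{equation}\label{eq:dl}
 \EE\bigl[\hP_jg_j+\tfrac12\hP_jg_j^2-Pg_j\bigr]\ge-\frac2N(\EE[c_j]+1).
\end{equation}

To prove (b), we bound the energy
\[
 \mathcal E=\sum_{j=1}^J2^j\,\hP_j\Psi(u_j)
\]
from both sides. It starts at zero. Let $Z$ be the largest absolute value of
the at most $4KJ$ noise variables, so that
$\EE Z\le\omega\sqrt{2\ln(8KJ)}\le\Lambda\omega$. By
Proposition~\ref{prop:gain}, a transfer at $j$ changes the energy by at most
\[
 -2^{j+1}\alpha s(y_j-y_{j+1})
 +\alpha^2\bigl(2^{j+1}\hP_jq^2+2^j\hP_{j+1}q^2\bigr),
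\]
and $s(y_j-y_{j+1})\ge\theta-2Z$. Summing over the transfers gives
\[
 \mathcal E\le-2\alpha\theta W+4\alpha\bar WZ+\alpha^2\sum_j\hP_jG_j .
\]
Here $G_j$ is the sum of $2^{j+1}q^2$ over transfers at $j$ and of $2^{j-1}q^2$
over transfers at $j-1$. These functions satisfy $G_j\le2\bar WB^2$ and
$\sum_jPG_j\le3\bar WN\omega^2$. Hence~\eqref{eq:stab1} yields
\begin{equation}\label{eq:upper}
 \EE[\mathcal E]\le-\frac{64\Lambda}N\EE[W]
 +\frac{(4\Lambda+6)\bar W}{N}+2J\bar We^{-\Lambda}.
\end{equation}

Every transfer preserves $\sum_j2^ju_j=0$. We may therefore subtract
$\sum_j2^jPu_j$ from $\mathcal E$. Write $o_j=(u_j-1)_+$. By
Proposition~\ref{prop:gain},
\begin{align*}
 \mathcal E\ge{}&\sum_j2^j\bigl(\hP_jg_j+\tfrac12\hP_jg_j^2-Pg_j\bigr)\\
 &+\sum_j2^j\bigl(2\hP_jo_j-Po_j\bigr).
\end{align*}
For the first sum, use~\eqref{eq:dl} with
$\sum_j2^jc_j=3\Lambda W+2\Lambda K\le4\Lambda\bar W$ and
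$\sum_j2^j\le2\bar W$. For the second, use~\eqref{eq:stab2} with
$2^jo_j\le2\alpha BW\le2\bar W$. This gives
\begin{equation}\label{eq:lowerE}
 \EE[\mathcal E]\ge-\frac{(8\Lambda+4)\bar W}{N}-2J\bar We^{-\Lambda}.
\end{equation}
Since $4JNe^{-\Lambda}\le1$, comparing~\eqref{eq:upper}
and~\eqref{eq:lowerE} shows that
\[
 64\Lambda\,\EE[W]\le(12\Lambda+11)\bar W\le16\Lambda\bar W .
\]
An abort requires $W\ge\bar W/2$, so Markov's inequality proves (b).

For (a), note that a transfer at $J-1$ causes an immediate abort. Thus $u_J=0$
whenever an answer is given. Every answered query is also a query of the
auxiliary run that skips the comparison between pools $J-1$ and $J$. That run
is independent of pool $J$. By Bernstein's inequality and a union bound, with
probability at least $1-2Ke^{-\Lambda}$ all of its queries satisfy
\[
 |\hP_Jq-Pq|\le\omega\sqrt{2\Lambda}+\frac{4B\Lambda}{3N}
 \le\omega\bigl(\sqrt{2\Lambda}+\tfrac43\Lambda\bigr).
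\]
With probability at least $1-8Ke^{-\Lambda}$, all noise variables of pool $J$
are at most $\omega\sqrt{2\Lambda}$ in absolute value. At an answer,
$|\tilde y_1-\tilde y_J|\le(J-1)\theta$. Rounding adds at most $\omega$ to the
error, because $Pq\in[-B,B]$. The total error is at most
$J\theta\le32\Lambda^2\omega$, and $10Ke^{-\Lambda}\le e^{-\Lambda/2}$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:graph}--\ref{ass:moment}, let
$0<\eps\le\sqrt{2L\Delta}$, $\lambda\in[1,p]$, and
$\varrho=\max\{1,p/\lambda^2\}$. Then ZO-Chain satisfies
$\EE\norm{\nabla f(\hat x)}^2\le\eps^2$. On every run, the number $T$ of samples
per agent, the total number $Q$ of function values, and the number $R$ of
rounds obey
\begin{align}
 T&=\OO\Bigl(\Lambda^9\,\frac{\varrho\sigma^2+\lambda L\Delta}{n\eps^2}
 +\Lambda\Bigr),\label{eq:T}\\
 Q&=\OO\Bigl(\Lambda^9\varrho\,p\Bigl(\frac{\sigma^2}{\eps^2}
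 +\frac{\sigma L\Delta}{\eps^3}\Bigr)\Bigr),\label{eq:Q}\\
 R&=\OO\Bigl(\Lambda^2\,\frac p\lambda\cdot\frac{DL\Delta}{\eps^2}\Bigr).
 \label{eq:R}
\end{align}
The hidden constants are absolute.
\end{theorem}

\begin{proof}
The resource bounds are counted in Appendix~C. We prove the accuracy bound.

\emph{Size of the queries.} At level $h$ we have
$\norm{x_k-x_{k-2^h}}\le2^h\mu/L$. Assumption~\ref{ass:smooth}
and~\eqref{eq:bias} give $\norm{\phi_k}\le(2^h+1)\mu\le r_h\mu$. If both points
lie in $\mathcal X$, then also
$(P\norm{\phi_k}^2)^{1/2}\le2\sigma+\mu\le3\sigma$, and hence
\begin{equation}\label{eq:adm}
 P\norm{\phi_k}^2\le m_h\mu^2 .
\end{equation}
Likewise, $P\norm{\phi_0}^2\le9\sigma^2$. For the analysis, consider the
modified run that ignores the cap $T$ and replaces any query
violating~\eqref{eq:adm} by zero.

\emph{Median estimates.} Suppose $P\norm\phi^2\le m\mu^2$, and condition on the
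past. By Chebyshev's inequality, coordinate $\ell$ of one pool average errs by
more than $2(P\phi_\ell^2/(\Gamma m))^{1/2}$ with probability at most $1/4$. By
Hoeffding's inequality, the median does so with probability at most
$e^{-\Lambda}$. So, except with probability $pe^{-\Lambda}$, the Euclidean
error is at most $2\mu/\sqrt\Gamma\le\mu/(2\Lambda)$.

\emph{Chain estimates.} By~\eqref{eq:kashin}--\eqref{eq:chainpar}
and~\eqref{eq:adm}, every scalar query has $|q|\le B$ and
$Pq^2\le C_1^2m_h\mu^2/p\le N\omega^2$. The second condition
in~\eqref{eq:cond} is equivalent to
\[
 1024\Lambda\Gamma p\,\kappa_hr_h^2\le N^2 .
\]
At a chain level, $\kappa_h\le2\varrho m_h/(\lambda r_h)$ and
$\varrho m_h>\varrho\lambda r_h\ge pr_h/\lambda$. Thus
$p\kappa_hr_h^2\le2\varrho^2m_h^2$, and the condition follows from
$\Gamma\ge2048\Lambda$. The numbers $K$, $N$, and $M$ are bounded by fixed
polynomials in $p$, $\sigma/\eps$, and $\Lambda$. A large $C_0$ therefore gives
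the first condition in~\eqref{eq:cond}, as well as $H+1\le\Lambda$.

Fix one copy of the chain, and condition on all pools and noise variables that
do not belong to it. Its queries are then a function of its own earlier
answers, so Lemma~\ref{lem:chain} applies. Whether the preceding copies in its
block abort is decided before this copy is used. By part (b), all $\Lambda$
copies of a block abort with probability at most $2^{-\Lambda}$. When the
conclusion of part (a) holds for every copy, each vector estimate has error at
most $\sqrt{2p}\cdot32\Lambda^2\omega\le\mu/(2\Lambda)$.

\emph{The good event.} The number $X$ of samples assigned to one agent is
binomial with mean $S/n$, so $\EE e^X\le e^{2S/n}$ and
$\Pr(X>T)\le e^{-\Lambda}$. Call the run good if no agent exceeds the cap, no
block runs out of copies, and all vector estimates have error at most
$\mu/(2\Lambda)$. For large $C_0$, the run fails to be good with probability at
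most
\[
 (n+Mp)e^{-\Lambda}+M2^{-\Lambda}+M\Lambda e^{-\Lambda/2}\le M^{-2}.
\]

\emph{Descent.} Consider a good run, and suppose $x_0,\dots,x_k\in\mathcal X$.
Then no query has been replaced so far. The vector $v_k$ is a sum of at most
$H+1$ estimates whose targets telescope to $Pg(x_k,\cdot)$. Together
with~\eqref{eq:bias}, this gives $\norm{v_k-\nabla f(x_k)}\le\mu$. If the method
stops, then $\norm{\nabla f(x_k)}\le3\mu$. Otherwise,
\[
 f(x_{k+1})\le f(x_k)-\frac\mu L(\norm{v_k}-\mu)+\frac{\mu^2}{2L}
 <f(x_k)-\frac{\mu^2}{2L},
\]
so $x_{k+1}\in\mathcal X$. By induction, the modified run coincides with the
actual one. It must stop, since $M$ such decreases would exceed $\Delta$.

On any run, $\norm{\hat x-x_0}\le M\mu/L$, so
$\norm{\nabla f(\hat x)}\le\sqrt{2L\Delta}+M\mu\le2M\mu$. Therefore
$\EE\norm{\nabla f(\hat x)}^2\le9\mu^2+4\mu^2\le\eps^2$.
\end{proof}

\begin{theorem}\label{thm:rate}
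Suppose Assumptions~\ref{ass:graph}--\ref{ass:smooth} hold, together with the
coordinate-variance and heterogeneity bounds of~\cite{zoompb}. There is an
absolute constant $C$ such that, for every budget of $T\ge C\ln(2np)$ samples
per agent, the agents can compute a point with
\begin{equation}\label{eq:rate}
 \EE\norm{\nabla f(\hat x)}^2\le
 C\,\frac{p(\zeta^2+L\Delta)+\varsigma^2}{nT}\,\ln^9(2npT).
\end{equation}
If $\eps^2$ denotes the right-hand side, the costs are at most~\eqref{eq:Q}
and~\eqref{eq:R} with $\varrho=p/\lambda=1$.
\end{theorem}

\begin{proof}
If $\eps^2>2L\Delta$, output $x_0$. Otherwise apply Theorem~\ref{thm:main} with
$\lambda=p$ and~\eqref{eq:sigma}. For large $C$ we have
$\sigma/\eps\le\sqrt{nT}$, so $\Lambda=\OO(\ln(2npT))$ with a constant
independent of $C$. Each of the two terms in~\eqref{eq:T} is then at most half
the budget.
\end{proof}

\begin{remark}
The tunings $\lambda<p$ matter when $\sigma^2$ is much smaller than $pL\Delta$.
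With $\lambda=\sqrt p$, the network uses
$\tO(n+(\sigma^2+\sqrt p\,L\Delta)\eps^{-2})$ samples, still with $\varrho=1$
in~\eqref{eq:Q}. With $\lambda=\min\{p,(p\sigma^2/(L\Delta))^{1/3}\}$, it uses
\[
 \tO\Bigl(n+\frac{\sigma^2+(p\sigma^2)^{1/3}(L\Delta)^{2/3}}{\eps^2}\Bigr)
\]
samples. For fixed $\sigma$, $L$, and $\Delta$, the second term is
$p^{1/3}\eps^{-2}$. This improves on both $\eps^{-3}$ and $p\eps^{-2}$ when
$1\ll p\ll\eps^{-3}$.

If the PL condition $\norm{\nabla f}^2\ge2\nu(f-f^*)$ holds,
then~\eqref{eq:rate} also gives $\EE[f(\hat x)-f^*]=\tO(p/(\nu nT))$. The method
does not need to know $\nu$.
\end{remark}

\section{Analytical Examples}

\subsection{Gaussian Quadratics}

The usual mean-estimation argument shows that, for fixed $L,\Delta,\zeta>0$ and
$\varsigma\ge0$, the bound~\eqref{eq:rate} has the optimal dependence on $p$,
$n$, and $T$ up to logarithms.

\begin{proposition}\label{prop:lower}
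Consider any method that uses at most $T$ samples per agent, with unlimited
evaluations and communication. Some instance satisfying the hypotheses of
Theorem~\ref{thm:rate}, with $\varsigma=0$, forces
\[
 \EE\norm{\nabla f(\hat x)}^2\ge0.15\min\{p\zeta^2/(nT),\,2L\Delta\}.
\]
\end{proposition}
\begin{proof}
Let $x_0=0$ and $F_i(x,\xi)=\frac L2\norm x^2-\langle\xi,x\rangle$ with
$\xi\sim\mathcal N(b,\zeta^2I_p)$. Draw $b$ uniformly from $\{\pm c\}^p$, where
$c^2=\min\{\zeta^2/(nT),2L\Delta/p\}$. Then $f(0)-f^*\le\Delta$ and
$\nabla f(\hat x)=L\hat x-b$. Even given all $nT$ samples, the best test for the
sign of $b_\ell$ errs with probability at least
$\Pr(\mathcal N(0,1)>1)>0.15$. A wrong sign of $\hat x_\ell$ contributes at
least $c^2$. Sum over $\ell$ and choose the worst $b$.
\end{proof}

\subsection{Disjoint Bumps}\label{sec:bumps}

This example shows that uniform convergence of gradients cannot
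give~\eqref{eq:rate}. Fix a smooth function $\Theta$ that vanishes on
$[3,\infty)$ and has $\Theta'(\sqrt2)=1$. Define
\[
 \varphi(x)=p\,\Theta\Bigl(\frac1p\sum_{\ell}\sqrt{1+x_\ell^2}\Bigr).
\]
Its partial derivatives and the operator norm of its Hessian are bounded
independently of $p$. It vanishes for $\norm x_1\ge3p$, and
$\norm{\nabla\varphi(\mathbf 1)}^2=p/2$. By the Gilbert--Varshamov bound, there
are at least $e^{p/8}$ centers $c\in\{\pm12\}^p$ at pairwise $\ell_1$ distance
at least $6p$.

Let $F(x,\xi)=\sum_c\xi_c\varphi(x-c)$ with independent uniform signs $\xi_c$.
The bumps do not overlap, so $L$ and $\zeta$ are absolute constants. With
$N\ge p$ samples, the largest squared empirical mean of the signs has
expectation of order at least $p/N$. The largest squared error of the empirical
gradient over the points $c+\mathbf 1$ therefore has expectation of order at
least $p^2/N$. All these points lie in the ball of radius $13\sqrt p$.

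\section{Conclusion}

When samples can be kept, the optimal stationarity rate under the assumptions
of~\cite{zoompb} is $p/(nT)$ up to logarithms. ZO-Chain reaches it with the
query and communication orders of single-pass variance reduction. The result is
theoretical: the logarithmic factors are large, the method is not a one-state
gossip recursion, and we report no experiments. Optimality is proved only for
the number of samples, in the scaling $\sigma^2\asymp p$. The best dependence
on $p$ for dimension-free $\sigma$ is not settled here.

\section{Appendix A: Stability of the Readings}

We prove~\eqref{eq:stab}. Let $Y$ be the sequence of all readings. Its past
determines the current query and all scores. Compare two data sets that differ
in one sample of pool $j$. Given the same past, the next readings have the same
law under both, except that the mean of $\tilde y_j$ at step $t$ moves by
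$\beta_t\omega$. The weights lie in $[0,2]$, so $|\beta_t|\le4B/(N\omega)$.
By~\eqref{eq:cond},
\[
 \sum_t\beta_t^2\le\frac{64KB^2}{N^2\omega^2}\le\frac1{8\Lambda}.
\]
Under the first data set, the log-likelihood ratio of $Y$ has the form
$\sum_t(\beta_t\gamma_t+\beta_t^2/2)$, where the $\gamma_t$ are independent
standard normal variables and the $\beta_t$ are predictable. The exponential
supermartingale bound gives
$\Pr(\sum_t\beta_t\gamma_t>1/2)\le e^{-\Lambda}$. Since
$1/2+1/(16\Lambda)<\ln2$, the two laws $\Pi$ and $\Pi'$ of $Y$ satisfy
\begin{equation}\label{eq:dp}
 \Pi(A)\le2\Pi'(A)+e^{-\Lambda}
\end{equation}
for every event $A$. The same holds with $\Pi$ and $\Pi'$ exchanged.

Write $G=G_Y$. Let $z$ be one sample of pool $j$, and let $Y'$ be the readings
obtained when $z$ is replaced by an independent copy. By symmetry within the
pool, $\EE[G_Y(z)]=\EE[\hP_jG]$. Since $Y'$ is independent of $z$ and has the
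law of $Y$, we have $\EE[G_{Y'}(z)]=\EE[PG]$. Condition on all samples,
apply~\eqref{eq:dp} to the events $\{G_Y(z)>t\}$, and integrate over
$t\in[0,\bar G]$. The two directions give~\eqref{eq:stab1}
and~\eqref{eq:stab2}.

\section{Appendix B: Description-Length Bound}

We prove~\eqref{eq:dl}. Fix $j$. Condition on all other pools and on the whole
array of noise variables, indexed by pool and step. The \emph{record} of a run
lists the step number, position, and sign of each of the $d_j$ transfers that
change $u_j$. For $j=1$, it also lists the answers, padded with zeros to length
$K$.

The record determines $u_j$ without access to pool $j$. To see this, replay the
run as follows. At a listed step, make the listed transfer. At an unlisted
step, examine only the comparisons that do not involve pool $j$.
\begin{itemize}
\item If one of them is violated, the actual step was a transfer. Being
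unlisted, it did not involve pool $j$, so it took place at the least violated
position among those examined.
\item If none is violated, the actual step was an answer. For $j\ne1$ the answer
is computed from pool $1$, and for $j=1$ it is read from the record.
\end{itemize}
The answers determine the later queries, so the replay is exact. Each possible
record $\tau$ thus defines a function $g^\tau=\psi(u_j)$ with values in
$[-1,1]$ that does not depend on pool $j$. For a record that arises from no
run, we may take $g^\tau=0$.

Let $c(\tau)$ be the value of $c_j$ for the record $\tau$. A listed transfer has
at most $16K$ possible values, and an answer has at most
$2B/\omega+1\le2N+1\le e^\Lambda$. Hence
\[
 \sum_\tau e^{-c(\tau)}\le\sum_{d\ge0}(16Ke^{-\Lambda})^d\le2 .
\]
For a fixed $g$ with values in $[-1,1]$, Proposition~\ref{prop:gain} gives
$Pe^{-g/2-g^2/4}\le1-Pg/2\le e^{-Pg/2}$. The samples of pool $j$ are
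independent, so
\[
 X_\tau=\frac N2\Bigl(Pg^\tau-\hP_jg^\tau-\frac12\hP_j(g^\tau)^2\Bigr)
\]
satisfies $\EE e^{X_\tau}\le1$. By Jensen's inequality,
\[
 \EE\max_\tau\bigl(X_\tau-c(\tau)\bigr)
 \le\ln\sum_\tau e^{-c(\tau)}\EE e^{X_\tau}\le\ln2 .
\]
Evaluating at the actual record and removing the conditioning
proves~\eqref{eq:dl}.

\section{Appendix C: Resource Counts}

Recall that $H\le\Lambda$, $\Gamma=\OO(\Lambda^6)$, and
$M\le64L\Delta/\eps^2$.

\emph{Samples.} The initial estimate uses $\OO(\Lambda\Gamma\sigma^2/\mu^2)$
samples. A direct level uses at most
$16\Lambda\Gamma M_hm_h\le16\Lambda\Gamma\lambda M$. A chain level has at most
$1+\lambda M/(\varrho m_h)$ blocks. Each block has at most $\Lambda^2$ pools of
size at most $2\Gamma\varrho m_h$, so the level uses at most
$2\Lambda^2\Gamma(\lambda M+9\varrho\sigma^2/\mu^2)$ samples. Summing over the
levels gives
\[
 S=\OO\bigl(\Lambda^9(\lambda M+\varrho\sigma^2/\mu^2)\bigr),
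\]
which proves~\eqref{eq:T}.

\emph{Function values.} A vector query at level $h$ is evaluated on
$\OO(\Lambda^2\Gamma\varrho m_h)$ samples, at a cost of $2(p+1)$ values each.
All scalar queries, readings, and score updates for that vector query reuse
these values. Earlier queries are never evaluated again, since the scores are
stored. Because $m_h\le3r_h\sigma/\mu$, we have $M_hm_h\le3M\sigma/\mu$.
Summing over the levels and adding the initial estimate proves~\eqref{eq:Q}.

\emph{Rounds.} With pipelining, summing or broadcasting $\OO(\Lambda)$ vectors
on the tree takes $\OO(D+\Lambda)=\OO(\Lambda D)$ rounds. This covers one median
estimate, one chain step, or the broadcast of one iterate. There are $\OO(M)$
median estimates and iterates. A chain level has at most $2M_h/\kappa_h$
blocks, each with at most $8\Lambda p\kappa_h$ steps, for a total of at most
$16\Lambda pM/r_h$ steps. At such a level $r_h^2\ge m_h>\lambda r_h$, so
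$r_h>\lambda$. The geometric sum over these levels is at most
$32\Lambda pM/\lambda$, which proves~\eqref{eq:R}.

\begin{thebibliography}{99}
\bibitem{zoompb} S.~Zhang, T.~Liu, H.~Zhang, and D.~Xie, ``Nonlinear-gain
distributed zeroth-order optimization for networked black-box control,''
arXiv:2605.25306, 2026.
\bibitem{fang} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang, ``SPIDER: Near-optimal
non-convex optimization via stochastic path-integrated differential
estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{ji} K.~Ji, Z.~Wang, Y.~Zhou, and Y.~Liang, ``Improved zeroth-order
variance reduced algorithms and analysis for nonconvex optimization,'' in
\emph{ICML}, 2019.
\bibitem{yi} X.~Yi, S.~Zhang, T.~Yang, and K.~H. Johansson, ``Zeroth-order
algorithms for stochastic distributed nonconvex optimization,''
\emph{Automatica}, vol.~142, 110353, 2022.
\bibitem{wang} H.~Wang, X.~Yi, Y.~Hong, and M.~Liwang, ``Heterogeneous
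distributed zeroth-order nonconvex optimization with communication
compression,'' arXiv:2602.08659, 2026.
\bibitem{chen} H.~Chen, J.~Chen, and K.~Wei, ``A zeroth-order variance-reduced
method for decentralized stochastic non-convex optimization,''
arXiv:2310.18883, 2023.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster,
N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic
optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{foster} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan,
and B.~Woodworth, ``The complexity of making the gradient small in stochastic
convex optimization,'' in \emph{COLT}, 2019.
\bibitem{mei} S.~Mei, Y.~Bai, and A.~Montanari, ``The landscape of empirical
risk for nonconvex losses,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{livni} R.~Livni, ``Making progress based on false discoveries,''
arXiv:2204.08809, 2022.
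\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and
A.~Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in
\emph{NeurIPS}, 2015.
\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and
J.~Ullman, ``Algorithmic stability for adaptive data analysis,'' in
\emph{STOC}, 2016.
\bibitem{fs} V.~Feldman and T.~Steinke, ``Calibrating noise to variance in
adaptive data analysis,'' in \emph{COLT}, 2018.
\bibitem{hr} M.~Hardt and G.~N. Rothblum, ``A multiplicative weights mechanism
for privacy-preserving data analysis,'' in \emph{FOCS}, 2010.
\bibitem{gribelyuk} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff,
H.~Yu, and S.~Zhou, ``Adaptive data analysis and adversarial robustness on
insertion-deletion streams,'' arXiv:2611.08699, 2026.
\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart,
and E.~Ullah, ``Faster rates of convergence to stationary points in
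differentially private optimization,'' in \emph{ICML}, 2023.
\bibitem{fgv} V.~Feldman, C.~Guzm\'an, and S.~Vempala, ``Statistical query
algorithms for mean vector estimation and stochastic convex optimization,'' in
\emph{SODA}, 2017.
\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{lv} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and
vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.
\end{thebibliography}

\end{document}
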